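# Efficient Estimation of a Counterfactual Mean over a Common Orthosymmetric Nuisance Class: Necessary and Sufficient Conditions up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Higher-order corrections permit efficient estimation of a counterfactual mean even when the nuisance functions cannot be estimated at rate $n^{-1/4}$. The limits of such improvements have so far been determined one function class at a time. We give a single criterion for all classes of the following kind. The outcome regression and the inverse propensity score are expanded in $N$ uniformly bounded basis functions, and both coefficient vectors lie in a bounded set that is closed under shrinking coordinates and changing their signs. The set is otherwise arbitrary and need not be convex. We assume bounded outcomes, overlap, and a well-conditioned but unknown Gram matrix.

We associate with the set a sequence of chained widths $d_k$. With $L=\lceil\log(nN)\rceil\le n^{1/26}$, we show that the nonparametric efficiency bound is attainable if $d_{n/L^{26}}=o(n^{-1/4})$, and that uniformly root-$n$ consistent estimation requires $d_{nL^5}=O(n^{-1/4})$. The estimator builds its second-order kernel from the data. The converse rests on a combinatorial dichotomy: every such set either admits a small library of kernels or supports a prior that cannot be reliably detected. When the Gram matrix of the treated units is known to be isotropic, the same widths give the minimax rate in every regime, up to powers of $L$.

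## 1 Introduction

### 1.1 Motivation

A first-order estimator of a counterfactual mean is efficient if the product of its two nuisance errors is $o_P(n^{-1/2})$. When the nuisance functions are equally complex, each must be learned at a rate faster than $n^{-1/4}$. This rule applies to any function class, but it is not necessary for efficiency.

Carone et al. [2014] sought weaker conditions by adding an approximate second-order gradient to a targeted estimator. The approximation involves a kernel that determines which observations are compared. They proposed to tune this kernel collaboratively, according to the gain in fit that it produces, and suggested that other features of the kernel could be chosen in the same way. Their theorems concern a prespecified kernel and give sufficient conditions.

Their proposal raises a broader question. If the kernel may be chosen from the data, for which nuisance classes does efficient estimation become possible? When every such choice fails, could a different method succeed? We answer both questions, up to logarithmic factors, when the two nuisance functions range over a common class that is orthosymmetric in a bounded basis.

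### 1.2 Brief review of the relevant literature

For Hölder nuisance functions of $d$ covariates, the root-$n$ threshold is an average smoothness of $d/4$ [Robins et al., 2008, 2009]. Liu et al. [2017] attain it without smoothness of the covariate density, and Newey and Robins [2018] obtain fast remainders by fitting the two nuisance functions on separate samples. Bradic et al. [2019] find the threshold under approximate sparsity. These works allow the two functions to have different complexities, but each concerns a particular scale of classes. Kennedy [2022] lists minimax theory beyond Hölder classes among the open problems of the field. If nothing is known except the accuracy of initial estimators, first-order corrections are optimal for several canonical functionals [Balakrishnan et al., 2023].

Data-driven corrections appear in van der Laan and Gruber [2010], Cui and Tchetgen Tchetgen [2019] and Liu et al. [2021], and learned kernels are used in the recent preprint arXiv:2612.28523. Wang and van der Laan [2026] discuss the sensitivity of higher-order estimators to the basis. We are not aware of a converse showing that kernel selection reaches the root-$n$ boundary over a general family of nonconvex classes.

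The closest mathematical work concerns quadratic functionals of a Gaussian sequence. Donoho and Nussbaum [1990] treat orthosymmetric sets that are quadratically convex. Without quadratic convexity, a fixed quadratic estimator can be suboptimal, and rates have been found for specific sets [Cai and Low, 2005, Collier et al., 2017]. Laurent and Massart [2000] obtain general upper bounds by model selection. The trade-off between dimension and log-cardinality used below is theirs. Addario-Berry et al. [2010] give upper and lower bounds for detecting a member of an arbitrary family of subsets, which match for particular families.

### 1.3 Contributions and outline of this article

In Section 2, we define the chained width and state the criterion. Section 3 establishes the converse, which is our main contribution. It shows that whenever no suitable library exists, a least-favorable prior can be constructed, whatever the shape of the orthosymmetric class. In Section 4, we construct an estimator for an unknown covariate distribution and prove an oracle inequality. We also obtain minimax rates slower than $n^{-1/2}$, up to logarithmic factors, when the treated Gram matrix is known to be isotropic. Section 5 gives examples, including the root-$n$ boundary for sparse additive models. Section 6 discusses limitations. All proofs are in the Appendix.

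## 2 Overview of the criterion

### 2.1 Statistical model

We observe $n$ independent copies of $O=(W,A,Y)\sim P$, where $A\in\{0,1\}$ and $Y\in[0,1]$. We write $Pf=\int f\,dP$ and denote the empirical distribution by $P_n$. Let
$$\bar Q(w):=E_P(Y\mid A=1,W=w),\qquad \omega(w):=1/P(A=1\mid W=w).$$
The target is $\Psi(P):=P\bar Q$. Its canonical gradient in the nonparametric model is
$$D^*(P)(o):=a\,\omega(w)[y-\bar Q(w)]+\bar Q(w)-\Psi(P).$$
We call an estimator $\psi_n$ *efficient* over a model if $\psi_n-\Psi(P)=P_nD^*(P)+o_P(n^{-1/2})$ uniformly over that model. Efficiency thus always refers to the nonparametric bound.

Fix $K\ge4$. Let $\phi=(\phi_0,\dots,\phi_N)^T$ be functions of $W$, with $\phi_0=1$ and $|\phi_i|\le K$, that are orthonormal under some probability measure $\mu$. Cosine bases and interactions of binary covariates coded as $\pm1$ are examples. Let $\mathcal M$ consist of all $P$ such that
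$$\omega\le K,\qquad K^{-1}I\preceq P\phi\phi^T\preceq KI. \tag{2.1}$$
No further condition is placed on the distribution of $W$.

Throughout, $\Theta$ is a nonempty subset of the Euclidean unit ball of $\mathbb R^N$ that is *orthosymmetric*, in the sense that
$$\theta\in\Theta\ \text{ and }\ |\theta_i'|\le|\theta_i|\text{ for all }i\quad\Longrightarrow\quad\theta'\in\Theta.$$
The model $\mathcal M(\Theta)$ consists of those $P\in\mathcal M$ for which each of $\bar Q$ and $\omega$ almost surely equals a constant plus $\sum_{i\ge1}\theta_i\phi_i$ for some $\theta\in\Theta$. The two functions may have different coefficients. We denote by $\mathcal M^\circ(\Theta)$ the submodel in which $P[A\phi\phi^T]=I/2$.

For any model $\mathcal N$, we measure minimax accuracy by
$$R_n(\mathcal N):=\inf\Big\{r:\ \sup_{P\in\mathcal N}\Pr{}_P\big(|\psi_n-\Psi(P)|>r\big)\le\tfrac1{40}\ \text{ for some estimator }\psi_n\Big\}.$$

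The objects $N$, $\phi$ and $\Theta$ may depend on $n$. We set $L:=\lceil\log(nN)\rceil$, assume $L^{26}\le n$, and take $n$ sufficiently large. Positive constants $c$ and $C$ may change between appearances. They depend only on $K$, and in the examples on the fixed parameters of the class. A subscript $S$ restricts a vector to the coordinates in $S$.

### 2.2 Libraries and the chained width

A set $U\subseteq\{1,\dots,N\}$ defines the kernel $\sum_{i\in U}\phi_i(w_1)\phi_i(w_2)$. The associated degenerate second-order statistic fluctuates on the scale $\sqrt{|U|}/n$. Searching among $e^\Delta$ such sets raises this scale to about $\sqrt{|U|\Delta}/n$. We may therefore consider a few large sets, many small sets, or anything in between, provided $|U|\Delta$ is controlled.

A *library of budget* $k\ge1$ is a sequence $\mathcal L=(\mathcal L_j:0\le j\le\log_2k)$ of nonempty families of subsets of $\{1,\dots,N\}$ such that
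$$|\mathcal L_j|\le\exp(2^j),\qquad |U|\le k2^{-j}\quad\text{for all }U\in\mathcal L_j.$$
A *selection* from $\mathcal L$ is a union $\bigcup_jU_j$ with $U_j\in\mathcal L_j$. The *chained width* of $\Theta$ is
$$d_k(\Theta):=\inf_{\mathcal L}\ \sup_{\theta\in\Theta}\ \min_{S}\ \|\theta_{S^c}\|,$$
where $\mathcal L$ ranges over libraries of budget $k$ and $S$ over selections from $\mathcal L$. It is nonincreasing in $k$. Level $j=0$ allows linear approximation with $k$ terms. A level with $2^j$ of order $\sqrt{kL}$ allows unrestricted sparse approximation with about $\sqrt{k/L}$ terms. The growth of the cardinalities is borrowed from generic chaining [Talagrand, 2014].

### 2.3 Necessary and sufficient conditions

**Theorem 1.** *In the setting of Section 2.1, the following hold for every orthosymmetric $\Theta$.*

*(a) If $d_{n/L^{26}}(\Theta)=o(n^{-1/4})$, there is an estimator that is efficient over $\mathcal M(\Theta)$.*

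*(b) If $R_n(\mathcal M(\Theta))=O(n^{-1/2})$, or merely $R_n(\mathcal M^\circ(\Theta))=O(n^{-1/2})$, then $d_{nL^5}(\Theta)=O(n^{-1/4})$.*

Thus the $n^{-1/4}$ rule becomes nearly necessary once the nuisance estimation error is replaced by the chained width. For a fixed infinite-dimensional class, whose widths are defined in the same way, the criterion reduces to one exponent.

**Corollary 1.** *Let $\phi_0,\phi_1,\dots$ be the tensor cosine basis of $[0,1]^d$, ordered by maximal frequency, and let $K\ge\max(4,2^{d/2})$. Let $\Theta$ be an orthosymmetric subset of the unit ball of $\ell_2$ with $\sup_{\theta\in\Theta}\sum_{i>N}\theta_i^2=O(N^{-\eta})$ for some $\eta>0$. Consider the model in which $W$ has a density between $1/K$ and $K$, $\omega\le K$, and the nonconstant coefficients of both $\bar Q$ and $\omega$ lie in $\Theta$. Put*
$$a:=\liminf_{k\to\infty}\frac{\log(1/d_k(\Theta))}{\log k}.$$
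*If $a>1/4$, an efficient estimator exists. If $a<1/4$, no estimator is uniformly root-$n$ consistent.*

## 3 Analytic basis for the lower bound

### 3.1 A dichotomy between libraries and priors

For a probability vector $x$ on $\{1,\dots,N\}$, write $x(S):=\sum_{i\in S}x_i$. We call a finitely supported distribution on probability vectors *$t$-diffuse* if two independent draws satisfy
$$E\exp(t\langle x,x'\rangle)\le2.$$
The first lemma shows that a collection carrying no diffuse distribution can be described by relatively few sets.

**Lemma 1.** *Let $0<t\le n^2$. Let $\mathcal X$ be a finite collection of at most $e^{2NL}$ probability vectors that carries no $t$-diffuse distribution. Then there are families $\mathcal C_1,\mathcal C_2,\dots$ of nonempty sets, with $|\mathcal C_p|\le e^{CpL}$, such that every $x\in\mathcal X$ satisfies*
$$x(S)\ge\frac14\sqrt{\frac{p|S|}{tL}}\qquad\text{for some }p\ge1\text{ and }S\in\mathcal C_p. \tag{3.1}$$

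The proof examines the first moment of $\langle x,x'\rangle$ that is too large. If its order is $p$, reweighting by $p-1$ suitable coordinates makes the mean of $x$ large in Euclidean norm. The obstruction of order $p$ is thereby turned into a linear statistic of $x$, at a description cost of order $pL$. In our application $x$ is proportional to the vector of squared coefficients, so this is a second-order statistic of $\theta$.

The reweighting is in the spirit of dependent random choice [Fox and Sudakov, 2011]. The statement is analogous to container theorems [Balogh et al., 2015] and to the duality between covers and spread measures [Frankston et al., 2021], although we use none of those results.

A single set in (3.1) may capture little mass. Repeated use of the lemma, with the sets sorted by the ratio $|S|/p$, produces a library.

**Lemma 2.** *Let $1\le k\le n^2$ and $\delta\ge1/n$. If $d_k(\Theta)^2>2\delta$, then there is a $k/(CL^4)$-diffuse distribution on*
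$$\mathcal X_\delta:=\{x\text{ a probability vector}:\ (\sqrt{\delta x_i})_{i\le N}\in\Theta\}.$$

### 3.2 A lower bound for all estimators

A diffuse distribution yields a lower bound by the second moment method [Ingster and Suslina, 2003].

**Lemma 3.** *If $\mathcal X_\delta$ carries a $t$-diffuse distribution, then*
$$R_n(\mathcal M^\circ(\Theta))\ge c\min\{\delta,\ \sqrt t/n,\ 1/L\}.$$

**Theorem 2.** *For every orthosymmetric $\Theta$ and every $1\le k\le n^2$,*
$$R_n(\mathcal M(\Theta))\ \ge\ R_n(\mathcal M^\circ(\Theta))\ \ge\ c\,n^{-1/2}+c\min\Big\{d_k(\Theta)^2,\ \frac{\sqrt k}{nL^2},\ \frac1L\Big\}.$$

## 4 Inference using a data-adaptive kernel

### 4.1 Construction of the estimator

Fix a library $\mathcal L$ of budget $k\le n/L^{26}$. We treat the two nuisance functions alike by letting $(h,Z)$ denote either $(\bar Q,AY)$ or $(\omega,1)$. In both cases, $\varepsilon:=Z-Ah(W)$ satisfies
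$$E(\varepsilon\mid W)=0,\qquad|\varepsilon|\le K.$$
A *batch* is a group of $m:=\lfloor n/L^6\rfloor$ observations. No batch is used twice.

*Fitting on a set.* Given $S\subseteq\{0,\dots,N\}$, take $T:=L^2$ batches with empirical distributions $P^{(1)},\dots,P^{(T)}$. Set $b_0:=0$ and
$$b_u:=b_{u-1}+\frac1{2K}P^{(u)}\big[\phi_S(Z-A\,b_{u-1}^T\phi_S)\big].$$
The fit is $\hat h_S:=b_T^T\phi_S$. One further batch, with empirical distribution $P^\dagger$, gives the residual vector
$$G:=P^\dagger[\phi(Z-A\hat h_S)].$$

*Selecting the set.* Begin with $S=\{0\}$ and repeat the following step $L^3$ times. Compute two independent copies $G$ and $G'$, each from its own fit, and add to $S$ a member $U$ of $\bigcup_j\mathcal L_j$ that maximizes
$$\langle G_U,G_U'\rangle. \tag{4.1}$$
Call the final set $\hat S$. Criterion (4.1) is a two-sample U-statistic of residuals with the kernel defined by $U$. It measures the gain in population fit available from $U$, following the collaborative principle proposed by Carone et al. [2014].

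*Estimating the target.* Select $\hat S$ and refit on it separately for each nuisance function, obtaining $\hat Q$ and $\hat\omega$. In total, this uses at most $5L^5$ batches and hence at most $5n/L$ observations. With $P_n'$ the empirical distribution of the remaining observations, set
$$\psi_n:=P_n'\big[\hat Q+A\hat\omega(Y-\hat Q)\big].$$

The fits may converge very slowly, since $|\hat S|$ can be within a logarithmic factor of $n$. Their stochastic errors are independent, however, and contribute only a centered second-order term. This is the double cross-fitting device of Newey and Robins [2018]. The successive batches take the place of an inverse Gram matrix.

### 4.2 Asymptotic linearity and efficiency

Let $\|f\|_A^2:=P[Af^2]$, and let $\beta_S$ minimize $\|h-b^T\phi_S\|_A$ over $b$. Define
$$e_S:=h-\beta_S^T\phi_S,\qquad\mathcal E(S):=\|e_S\|_A^2,\qquad\mathcal E_h^*:=\min_S\mathcal E(S\cup\{0\}),$$
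where the minimum is over selections from $\mathcal L$. A random vector $\xi$ is *$\sigma$-subgaussian* if $E\exp\langle y,\xi\rangle\le\exp(\sigma^2\|y\|^2/2)$ for all $y$.

**Lemma 4.** *Let $P\in\mathcal M$, and let $S$ be fixed with $1\le|S|\le2n/L^{23}$. There are functions $\xi$ and $\zeta$ of the fitting batches such that $b_T=\beta_S+\xi+\zeta$ with probability at least $1-n^{-2}$, the vector $\xi$ is $CL^5n^{-1/2}$-subgaussian, and*
$$E\|\zeta\|^2\le CL^{-13}\mathcal E(S)+n^{-2}.$$

**Lemma 5.** *For every $P\in\mathcal M$, with probability at least $1-C/L$,*
$$\mathcal E(\hat S)\le2\mathcal E_h^*+(nL)^{-1/2}.$$

These lemmas lead to an oracle inequality that involves no nuisance class.

**Theorem 3.** *For any library of budget at most $n/L^{26}$, uniformly over $P\in\mathcal M$,*
$$\psi_n-\Psi(P)=P_nD^*(P)+O_P\big(\mathcal E^*_{\bar Q}+\mathcal E^*_\omega\big)+o_P(n^{-1/2}).$$

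### 4.3 Rates when root-$n$ estimation is impossible

In $\mathcal M^\circ(\Theta)$ there is no unknown Gram matrix to invert, and budgets larger than $n$ can be used. The lower bound of Theorem 2 is then sharp in every regime, up to powers of $L$.

**Theorem 4.** *For every orthosymmetric $\Theta$, put*
$$r_n:=n^{-1/2}+\min_{k\in\{1,\dots,n^2\}}\Big\{d_k(\Theta)^2+\frac{\sqrt k}{n}\Big\}.$$
*Then $cL^{-2}r_n\le R_n(\mathcal M^\circ(\Theta))\le L^Cr_n$.*

## 5 Examples

In this section, $N$ grows at most polynomially in $n$.

### 5.1 Example: smooth and sparse components

For a Sobolev ellipsoid of smoothness $\alpha$ in dimension $d$, level zero gives $d_k\le Ck^{-\alpha/d}$. Theorem 1 yields efficiency when $\alpha>d/4$. If instead the best $s$-term approximation error is at most $Cs^{-\tau}$, a single sparse level gives $d_k\le C(k/L)^{-\tau/2}$, and efficiency follows when $\tau>1/2$. These are the thresholds of Robins et al. [2009] and Bradic et al. [2019] for equally complex nuisance functions.

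Moreover,
$$d_{4k}(\Theta_1+\Theta_2)\le d_k(\Theta_1)+d_k(\Theta_2),$$
as one sees by placing the pairwise unions of the two level-$j$ families at level $j+1$. Efficiency therefore persists when each nuisance function is the sum of a smooth and a sparse component satisfying these conditions.

### 5.2 Example: sparse additive models

Let $W\in[0,1]^q$ with $q\ge n$, and use the basis functions $\sqrt2\cos(\pi lW_v)$ for $v\le q$ and $1\le l\le n^2$. Let $s:=\lceil n^\kappa\rceil$ with $0\le\kappa<1/2$. Take $\Theta$ to be the set of coefficient arrays that involve at most $s$ covariates and satisfy $\sum_{v,l}l^{2\alpha}\theta_{v,l}^2\le1$, where $\alpha>0$. Then an efficient estimator exists if
$$\kappa<\frac12-\frac1{8\alpha},$$
and no uniformly root-$n$ consistent estimator exists if the reverse strict inequality holds.

For the first claim, choose $j$ with $s\log q\le2^j<2s\log q$. Let $\mathcal L_j$ consist of the sets formed by the first $b:=\lfloor k/(2s^2\log q)\rfloor$ frequencies of any $s$ covariates. Then $d_k^2\le b^{-2\alpha}$, and Theorem 1(a) applies. For this library, (4.1) is maximized by sorting.

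For the second claim, take $b:=\lceil nL/s^2\rceil$. Let $x$ be uniform on the first $b$ frequencies of a uniformly random set $J$ of $s$ covariates. Then $s^2b\langle x,x'\rangle=|J\cap J'|$, and
$$Ee^{|J\cap J'|}\le\{1+(e-1)s/q\}^s\le2.$$
Lemma 3 gives the lower bound $c\min\{b^{-2\alpha},\sqrt{L/n},1/L\}$, which is of larger order than $n^{-1/2}$.

For comparison, the optimal squared error for a nuisance function is of order $(s/n)^{2\alpha/(2\alpha+1)}$ even when the active covariates are known. The first-order rule therefore requires $\kappa<1/2-1/(4\alpha)$. For $\alpha=1$, the permissible number of active covariates rises from about $n^{1/4}$ to about $n^{3/8}$.

## 6 Concluding remarks

For a common orthosymmetric class in a bounded basis, data-adaptive choice of a second-order kernel reaches the root-$n$ boundary up to logarithmic factors. No estimator, of whatever order, can move that boundary by a power of $n$.

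The result has several limitations. The powers of $L$ have not been optimized, and the batch sizes are not intended for practical use. The optimal library depends on the class, and maximizing over it may be computationally hard. The estimator has one-step rather than substitution form. If the nuisance functions lie in different classes, our upper bound applies to their union and our lower bound to their intersection, and these need not agree. Finally, the converse requires some symmetry: a line segment in a dense direction has large chained widths, although it has only one parameter.

## Appendix: proof of theorems and lemmas

### Proof of Theorem 1

For (a), take an optimal library of budget $k=n/L^{26}$. By (2.1), both $\mathcal E^*_{\bar Q}$ and $\mathcal E^*_\omega$ are at most $Kd_k(\Theta)^2$ on $\mathcal M(\Theta)$, so Theorem 3 applies.

For (b), Theorem 2 with $k=nL^5$ gives $\min\{d_k^2,\sqrt{L/n},1/L\}=O(n^{-1/2})$. The last two entries are of larger order than $n^{-1/2}$, so $d_k^2=O(n^{-1/2})$. ∎

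### Proof of Corollary 1

Take $N=\lceil n^{1/\eta}\rceil$, and let $\Theta_N$ be the projection of $\Theta$ on the first $N$ coordinates. Then $L=O(\log n)$ and
$$d_k(\Theta_N)^2\le d_k(\Theta)^2\le d_k(\Theta_N)^2+O(1/n).$$
If $a>1/4$, an optimal library for $\Theta_N$ of budget $n/L^{26}$ has $\mathcal E_h^*=o(n^{-1/2})$ for both nuisance functions. Theorem 3 gives efficiency.

As noted at the end of the proof of Lemma 3, the lower bound for this basis can be obtained with Lebesgue densities between $7/8$ and $9/8$. Root-$n$ consistency therefore implies $d_{nL^5}(\Theta)=O(n^{-1/4})$. By monotonicity of the widths, $a\ge1/4$. ∎

### Proof of Lemma 1

We first show that, for any distribution $\nu$ on $\mathcal X$, some pair $(p,S)$ satisfies the inequality in (3.1) with $\nu$-probability at least $e^{-CpL}$.

Let $\rho:=t\langle x,x'\rangle$ for independent draws from $\nu$. Since $Ee^\rho>2$, there is a smallest $p\ge1$ with $E\rho^p>p!\,2^{-p}$. For this $p$,
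$$E\rho^p>\tfrac12,\qquad E\rho^p\ge\tfrac p2E\rho^{p-1}. \tag{A.1}$$
For $\mathbf i\in\{1,\dots,N\}^{p-1}$, put $x_{\mathbf i}:=x_{i_1}\cdots x_{i_{p-1}}$, with the empty product equal to one. Let $a_{\mathbf i}:=Ex_{\mathbf i}$. When $a_{\mathbf i}>0$, define the probability vector $v_{\mathbf i}:=E[x_{\mathbf i}x]/a_{\mathbf i}$. Expanding the powers gives
$$E\rho^{p-1}=t^{p-1}\sum_{\mathbf i}a_{\mathbf i}^2,\qquad E\rho^p=t^p\sum_{\mathbf i}a_{\mathbf i}^2\|v_{\mathbf i}\|^2.$$
By (A.1), indices with $t\|v_{\mathbf i}\|^2<p/4$ contribute at most half of $E\rho^p$. The remaining indices contribute at least $1/4$. Since $\|v_{\mathbf i}\|\le1$ and $t\le n^2$, one of them satisfies
$$\|v_{\mathbf i}\|^2\ge\frac p{4t},\qquad a_{\mathbf i}\ge\tfrac12(n^2N)^{-p/2}\ge\tfrac12e^{-pL}.$$

Write $v:=v_{\mathbf i}$, and let $S_l$ index its $l$ largest coordinates. Some $l$ satisfies $v(S_l)\ge\|v\|\sqrt{l/L}$. Otherwise, for every $l$, the $l$th largest coordinate would be less than $\|v\|/\sqrt{lL}$, which is impossible because $\sum_{l\le N}1/l\le L$. Take this $S=S_l$ and put
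$$\lambda:=\tfrac14\sqrt{p|S|/(tL)},$$
so that $v(S)\ge2\lambda$.

Under the probability measure $x_{\mathbf i}\,d\nu/a_{\mathbf i}$, the variable $x(S)\in[0,1]$ has mean $v(S)$. It is therefore at least $\lambda$ with probability at least $\lambda$. Since $x_{\mathbf i}\le1$,
$$\nu\{x(S)\ge\lambda\}\ge\lambda a_{\mathbf i}\ge e^{-CpL},$$
as claimed.

Now let $\nu$ be uniform on $\mathcal X$. Place the resulting $S$ in $\mathcal C_p$, delete all vectors with $x(S)\ge\lambda$, and repeat with the uniform distribution on the remaining vectors until none is left. A step with index $p$ multiplies the number of remaining vectors by at most $1-e^{-CpL}$. Hence there are at most $1+2NLe^{CpL}$ steps with that index. Enlarging $C$ completes the proof. ∎

### Proof of Lemma 2

Put $t:=k/(C_0L^4)$, where $C_0\ge1$ will be chosen below. Suppose that $\mathcal X_\delta$ carries no $t$-diffuse distribution. We construct a library showing that $d_k^2\le2\delta$.

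Let $\Theta'$ consist of the nonnegative members of $\Theta$ whose squared coordinates are multiples of $\delta/N$. Then $|\Theta'|\le(1+nN)^N\le e^{2NL}$. By orthosymmetry,
$$\mathcal X:=\big\{(\theta_i^2/\|\theta\|^2)_i:\ \theta\in\Theta',\ \|\theta\|^2\ge\delta\big\}\subseteq\mathcal X_\delta.$$
Lemma 1 provides families $\mathcal C_p$ for $\mathcal X$.

Given $\theta\in\Theta$, round its squared coordinates down to obtain a member of $\Theta'$. This loses at most $\delta$ in squared norm. While the current squared norm is at least $\delta$, choose $(p_u,S_u)$ satisfying (3.1) for the normalized squared coordinates, and set the coordinates in $S_u$ to zero. The vector remains in $\Theta'$. The process terminates because each step removes a nonzero coordinate. The original $\theta$ then has squared norm at most $2\delta$ outside $\bigcup_uS_u$.

Step $u$ multiplies the squared norm by at most $1-\lambda_u$, where $\lambda_u:=\frac14\sqrt{p_u|S_u|/(tL)}\le1$. The squared norm starts at no more than one and is at least $\delta$ before the last step. Thus $\sum_u\lambda_u\le1+\log(1/\delta)\le2L$, which means that
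$$\sum_u\sqrt{p_u|S_u|}\le B:=8L^{3/2}\sqrt t.$$

For each integer $z$, group together the steps with $4^z\le|S_u|/p_u<4^{z+1}$. Within this group,
$$\sum p_u\le B2^{-z},\qquad\sum|S_u|\le2B2^z. \tag{A.2}$$
Let $\mathcal U_z$ be the family of all unions of sets $S_u\in\mathcal C_{p_u}$ satisfying (A.2), including the empty union. This family does not depend on $\theta$. There are at most $2^{l-1}e^{CLl}$ sequences of pairs $(p_u,S_u)$ with $\sum p_u=l$. Hence $\log|\mathcal U_z|\le C_1LB2^{-z}$ for a universal $C_1\ge1$.

Choose an integer $j_0$ with $C_1LB\le2^{j_0}<2C_1LB$, and set $\mathcal L_j:=\mathcal U_{j_0-j}$. Then $|\mathcal L_j|\le\exp(2^j)$. Every member of $\mathcal L_j$ has size at most
$$4C_1LB^22^{-j}=256\,C_1L^4t\,2^{-j}=k2^{-j},$$
where we take $C_0:=256C_1$.

If group $z$ is nonempty, both sums in (A.2) are at least one. The first bound then gives $j=j_0-z\ge0$, and the second gives $2^j\le k$. Therefore $\bigcup_uS_u$ is a selection from a library of budget $k$, and $d_k^2\le2\delta$. ∎

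### Proof of Lemma 3

By Carathéodory's theorem, we may replace $\mu$ by a probability measure on at most $(N+1)^2+1$ points under which $\phi$ is still orthonormal. Put
$$\epsilon^2:=\min\{\delta,\ \sqrt t/(2n),\ c_0/L\}.$$
Draw $x$ from the diffuse distribution, and draw independent uniform signs $\sigma_i$. Set $\theta_i:=\epsilon\sigma_i\sqrt{x_i}$ and $f_\theta:=\sum_{i\ge1}\theta_i\phi_i$. Then $\theta\in\Theta$ and $\|\theta\|=\epsilon$.

For each $w$, Hoeffding's inequality gives
$$\Pr(|f_\theta(w)|>1/8)\le2\exp\{-1/(128K^2\epsilon^2)\}.$$
For sufficiently small $c_0$, the event $F$ that $|f_\theta|\le1/4$ on the support of $\mu$ therefore has probability at least $1/2$.

On $F$, define $P_\theta$ as follows. The covariate has $\mu$-density $1+f_\theta/2$, and
$$\omega=2+f_\theta,\qquad\bar Q=\tfrac12+f_\theta.$$
The outcome is binary and equals zero when $A=0$. Then $P_\theta\in\mathcal M^\circ(\Theta)$ and $\Psi(P_\theta)=1/2+\epsilon^2/2$. The distribution $P_0$ obtained at $\theta=0$ also lies in this model, and $\Psi(P_0)=1/2$.

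Under $P_0$, the pair $(A,Y)$ is independent of $W$ and takes the values $(1,1)$, $(1,0)$ and $(0,0)$ with probabilities $1/4$, $1/4$ and $1/2$. The corresponding likelihood ratios $\ell_\theta$ are $1+2f_\theta$, $1-2f_\theta$ and $1+f_\theta$. Thus
$$P_0[\ell_\theta\ell_{\theta'}]=1+\tfrac52\langle\theta,\theta'\rangle.$$
Let $\bar\ell$ be the likelihood ratio of the $n$-sample mixture, with the prior conditioned on $F$. Removing the conditioning and averaging over signs gives
$$E_0\bar\ell^{\,2}\le4E\exp\big(\tfrac52n\langle\theta,\theta'\rangle\big)\le4E\exp\big(\tfrac{25}8n^2\epsilon^4\langle x,x'\rangle\big)\le8.$$

Suppose an estimator has accuracy $r<\epsilon^2/4$ with probability at least $39/40$ throughout the model. The event $\{|\psi_n-1/2|>r\}$ then has probability at most $1/40$ under $P_0$ and at least $39/40$ under the mixture. By the Cauchy–Schwarz inequality, the latter probability is at most $\sqrt{8/40}$. This contradiction proves that $R_n\ge\epsilon^2/4$.

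For the basis in Corollary 1, we may keep $\mu$ equal to Lebesgue measure. Indeed, $f_\theta$ has a Lipschitz constant polynomial in $N$, so the bound $1/8$ on a grid of polynomial size implies $F$. ∎

### Proof of Theorem 2

Take $W\sim\mu$ and $\omega=2$, with binary outcomes. Compare the constant regressions $1/2$ and $1/2+1/(2\sqrt n)$. The $n$-sample likelihood ratio has second moment $(1+1/(2n))^n\le2$, so the preceding testing argument gives $R_n\ge cn^{-1/2}$.

This proves the theorem when $d_k^2<3/n$. Otherwise, apply Lemmas 2 and 3 with $\delta=d_k^2/3$, and average the two lower bounds. ∎

### Proof of Lemma 4

Write $\Sigma:=P[A\phi\phi^T]$. By (2.1), $K^{-2}I\preceq\Sigma\preceq KI$. Call a batch *regular for $S$* if its empirical mean of $\phi_S\phi_S^T$ is at most $2KI$. This event depends only on the covariates.

The matrix Chernoff inequality [Tropp, 2012] concerns a sum of independent positive semidefinite $l\times l$ matrices, each of norm at most $b$, whose expectation is at most $vI$. It states that the norm of the sum exceeds $2v$ with probability at most $l(e/4)^{v/b}$. Consequently,
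$$\Pr(\text{a batch is not regular for }S)\le|S|\exp(-cm/|S|). \tag{A.3}$$
All $T$ batches are therefore regular with probability at least $1-n^{-2}$.

Let $1_u$ indicate that batch $u$ is regular, and put
$$M_u:=I-\frac{1_u}{2K}P^{(u)}[A\phi_S\phi_S^T].$$
Then $0\preceq M_u\preceq I$. When all batches are regular, iterating the recursion gives $b_T-\beta_S=\xi+\zeta$, where
$$\xi:=\frac1{2K}\sum_{u=1}^TM_T\cdots M_{u+1}\,1_uP^{(u)}[\phi_S\varepsilon],$$
$$\zeta:=-M_T\cdots M_1\beta_S+\frac1{2K}\sum_{u=1}^TM_T\cdots M_{u+1}\,P^{(u)}[A\phi_Se_S].$$

Condition on the later batches and on the covariates in batch $u$. By Hoeffding's lemma and regularity, the $u$th summand of $\xi$ is $Cm^{-1/2}$-subgaussian. Subgaussian parameters are subadditive, by Hölder's inequality. Hence $\xi$ is subgaussian with parameter $CT/\sqrt m\le CL^5/\sqrt n$.

Since $P[A\phi_Se_S]=0$, the sum in $\zeta$ has expected squared norm at most
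$$CT^2|S|\,\mathcal E(S)/m\le CL^{-13}\mathcal E(S).$$
Finally, (A.3) and the lower bound on $\Sigma$ give $EM_u^2\preceq EM_u\preceq(1-c)I$. As $\|\beta_S\|\le K^2$, independence gives $E\|M_T\cdots M_1\beta_S\|^2\le Ce^{-cT}=o(n^{-2})$. ∎

### Proof of Lemma 5

Consider one step and condition on the preceding ones. The current set satisfies $|S|\le1+kL^3\le2n/L^{23}$. Write $\mathcal E:=\mathcal E(S)$ and $\gamma:=P[A\phi e_S]$. We claim that, with probability at least $1-CL^{-4}$, every $U$ in the library satisfies
$$\big|\langle G_U,G_U'\rangle-\|\gamma_U\|^2\big|\le\tfrac12\|\gamma_U\|^2+CL^{-2}(\mathcal E+n^{-1/2}). \tag{A.4}$$

*Decomposition of the residual vector.* For nonempty $U\in\mathcal L_j$, we have $m/|U|\ge cL^{20}2^j$. By (A.3) and a union bound, the batch defining $P^\dagger$ is regular for $S$ and for all library sets with probability at least $1-n^{-2}$.

Let $1_U$ indicate that this batch is regular for both $S$ and $U$, and let $H_U:=P^\dagger[A\phi_U\phi_S^T]$. By the Cauchy–Schwarz inequality, $1_U\|H_U\|\le2K$. Lemma 4 shows that, with probability at least $1-2n^{-2}$, we have $G_U=\gamma_U+\xi^U+\zeta^U$ for all $U$, where
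$$\xi^U:=1_U\{P^\dagger[\phi_U\varepsilon]-H_U\xi\},\qquad\zeta^U:=1_U\{(P^\dagger-P)[A\phi_Ue_S]-H_U\zeta\}.$$
Each $\xi^U$ is $\sigma$-subgaussian with $\sigma^2=CL^{10}/n$. In addition,
$$\max_U\|\zeta^U\|\le\Xi:=\sqrt k\,\|(P^\dagger-P)[A\phi e_S]\|_\infty+2K\|\zeta\|.$$
Symmetrization and Hoeffding's maximal inequality give
$$E\|(P^\dagger-P)[A\phi e_S]\|_\infty^2\le CL\mathcal E/m.$$
Thus $E\Xi^2\le CL^{-13}\mathcal E+Cn^{-2}$. By Markov's inequality, with probability at least $1-L^{-4}$,
$$\Xi^2\le CL^{-9}\mathcal E+CL^4n^{-2}. \tag{A.5}$$
The same statements hold for the independent copy $G'$, whose components we mark with primes.

*Uniform control of the criterion.* Put $\Delta_j:=\log|\mathcal L_j|+2L$. Counting subsets gives $\log|\mathcal L_j|\le\min(2^j,Lk2^{-j})$. It follows that
$$k2^{-j}\Delta_j\le3kL,\qquad\Delta_j\le3L\sqrt k. \tag{A.6}$$
For $U\in\mathcal L_j$, each of the standard subgaussian bounds
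$$\|\xi^U\|\le C\sigma\sqrt{|U|+\Delta_j},\qquad|\langle\xi^U,y\rangle|\le C\sigma\sqrt{\Delta_j}\,\|y\|$$
fails with probability at most $e^{-\Delta_j}$, for any $y$ independent of $\xi^U$. Apply these bounds and their primed versions to the identity
$$\langle G_U,G_U'\rangle=\langle\gamma_U+\zeta^U,\gamma_U+\zeta'^U\rangle+\langle\xi^U,\gamma_U+\zeta'^U+\xi'^U\rangle+\langle\xi'^U,\gamma_U+\zeta^U\rangle.$$
A union bound and Young's inequality show that, outside a further event of probability $CLe^{-2L}$, the left side of (A.4) is at most
$$\tfrac12\|\gamma_U\|^2+C(\Xi^2+\Xi'^2)+C\sigma^2\big(\sqrt{|U|\Delta_j}+\Delta_j\big).$$
By (A.6), the last term is at most $CL^{11}\sqrt k/n\le CL^{-2}n^{-1/2}$. Together with (A.5), this proves (A.4).

*Progress of the algorithm.* We follow the usual analysis of forward selection [Shalev-Shwartz et al., 2010]. Since $\gamma_S=0$, the projection identity and the eigenvalue bounds on $\Sigma$ give, for every set $U$,
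$$K^{-1}\|\gamma_U\|^2\le\mathcal E(S)-\mathcal E(S\cup U)\le K^2\|\gamma_U\|^2. \tag{A.7}$$
Apply the upper bound to a selection attaining $\mathcal E_h^*$. This selection is a union of at most $CL$ library sets, so one of them satisfies $\|\gamma_U\|^2\ge c(\mathcal E-\mathcal E_h^*)/L$.

Suppose that $\mathcal E>2\mathcal E_h^*+(nL)^{-1/2}$. The last term in (A.4) is then at most $CL^{-3/2}\mathcal E$. The set chosen by the algorithm therefore satisfies $\|\gamma_U\|^2\ge c\mathcal E/L$, and (A.7) shows that $\mathcal E$ is multiplied by at most $1-c/L$.

The error never increases and is initially at most $K^2$. After $L^3$ steps it must be below the asserted bound. The total failure probability is at most $C/L$. ∎

### Proof of Theorem 3

Condition on the two selected sets and on the event that Lemma 5 holds for both. Put
$$r^2:=\mathcal E^*_{\bar Q}+\mathcal E^*_\omega+(nL)^{-1/2}.$$
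By Lemma 4, with probability tending to one,
$$\hat Q-\bar Q=u_1+v_1,\qquad\hat\omega-\omega=u_2+v_2,$$
where $u_i=\xi_i^T\phi_{S_i}$ and $v_i=\zeta_i^T\phi_{S_i}-e_{S_i}$, with $S_i$ the corresponding selected set. The pairs $(u_1,v_1)$ and $(u_2,v_2)$ are independent of each other and of $P_n'$. Moreover,
$$\sup_wEu_i(w)^2\le CL^{10}|S_i|/n\le CL^{-13},\qquad E[Pv_i^2]\le Cr^2. \tag{A.8}$$

Direct expansion gives
$$\begin{aligned}\psi_n-\Psi(P)={}&P_n'D^*(P)+P_n'\big[(\hat Q-\bar Q)(1-A\omega)+(\hat\omega-\omega)A(Y-\bar Q)\big]\\&-P_n'\big[A(\hat Q-\bar Q)(\hat\omega-\omega)\big].\end{aligned}$$
The second term is conditionally centered. By (A.8), it is $O_P\{n^{-1/2}(L^{-6}+r)\}$.

In the third term, $P_n'|Av_1v_2|=O_P(r^2)$ by the Cauchy–Schwarz inequality. By symmetry, it remains to consider $P_n'[Au_1z]$ with $z\in\{u_2,v_2\}$. Independence and (A.8) give
$$E\{(P_n'-P)[Au_1z]\}^2\le Cn^{-1}L^{-13}E[Pz^2].$$
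Also, $P[Au_1z]=\langle\xi_1,P[A\phi_{S_1}z]\rangle$, and (2.1) gives $\|P[A\phi_{S_1}z]\|^2\le KPz^2$. Since $\xi_1$ is subgaussian and independent of $z$,
$$E\{P[Au_1z]\}^2\le\frac{CL^{10}}nE[Pz^2]\le\frac Cn\big(L^{-3}+L^{10}r^2\big).$$
Finally, $L^5r/\sqrt n\le r^2+L^{10}/n$, and $L^{10}/n=o(n^{-1/2})$. All remainder terms are thus $O_P(r^2)+o_P(n^{-1/2})$.

The gradient is bounded and centered, and only a fraction $O(1/L)$ of the sample was removed. Hence $(P_n'-P_n)D^*(P)=O_P\{(nL)^{-1/2}\}$. All the bounds are uniform over $\mathcal M$. ∎

### Proof of Theorem 4

*Lower bound.* Let $k$ be the largest integer in $[1,n^2]$ with $d_k^2\ge\sqrt k/n$. Evaluating the minimum in $r_n$ at $\min(k+1,n^2)$ gives $r_n\le n^{-1/2}+3\sqrt k/n$, and Theorem 2 applies. If there is no such integer, then $r_n\le3n^{-1/2}$ and the parametric lower bound suffices.

*Upper bound.* Choose $k$ attaining the minimum and an optimal library of that budget. We may assume $\sqrt k\le n/L^5$, since the claim is otherwise trivial. Use batches of size $m:=\lfloor n/(5L^3)\rfloor$, and define $\Delta_j$ as in (A.6), so that $\Delta_j=o(m)$.

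For either nuisance function, now put $\gamma:=P[\phi Z]$. In $\mathcal M^\circ(\Theta)$, we have $h=2\gamma^T\phi$ and $\mathcal E(S)=2\|\gamma_{S^c}\|^2$. We run $L^3$ steps of forward selection from $S=\{0\}$, with a different criterion.

At each step, let $G=\gamma+\xi$ be the mean of $\phi Z$ over one batch. For $U\in\mathcal L_j$, write $V:=U\setminus S$. Use a second batch to estimate
$$P[Z\,G_V^T\phi_V]=\langle G_V,\gamma_V\rangle$$
by the median of $\lceil8\Delta_j\rceil$ block means. We add the set with the largest estimate.

The variance of $Z\,G_V^T\phi_V$, given $G$, is at most $K\|G_V\|^2$. The median-of-means inequality therefore bounds the error by $C\|G_V\|\sqrt{\Delta_j/m}$, with probability at least $1-e^{-\Delta_j}$ [Lugosi and Mendelson, 2019]. By Hoeffding's inequality, $\|\xi\|_\infty\le C\sqrt{L/m}$ with probability at least $1-n^{-2}$, in which case
$$\|G_V\|\le\|\gamma_V\|+C\sqrt{|U|L/m}.$$

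It remains to control $\langle\xi_V,\gamma_V\rangle$. For vectors $z_1,\dots,z_m\in[-K,K]^{N+1}$ and independent uniform signs $\sigma_l$, Rudelson and Vershynin [2008] show that
$$E\max_{|V|\le s}\Big\|\sum_l\sigma_lz_{l,V}z_{l,V}^T\Big\|\le C\sqrt s\,L^2\max_{|V|\le s}\Big\|\sum_lz_{l,V}z_{l,V}^T\Big\|^{1/2}.$$
By symmetrization and (2.1), the largest norm of an empirical Gram matrix on at most $s$ coordinates consequently has expectation at most $C(1+sL^4/m)$. A second symmetrization and Hoeffding's maximal inequality give, with $0/0:=0$,
$$E\max_{U\in\mathcal L_j}\frac{\langle\xi_V,\gamma_V\rangle^2}{\|\gamma_V\|^2}\le\frac{C\Delta_j}m\Big(1+\frac{k2^{-j}L^4}m\Big)\le L^C\frac{\sqrt k}n.$$
The last inequality uses (A.6) and $\sqrt k\le m$.

Apply Markov's inequality with factor $L^5$ at each level. With probability at least $1-CL^{-4}$, every criterion value is then within
$$\tfrac12\|\gamma_V\|^2+L^C\sqrt k/n$$
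of $\|\gamma_V\|^2$. The progress argument in the proof of Lemma 5 now gives
$$\mathcal E(\hat S)\le d_k^2+L^C\sqrt k/n$$
with probability at least $1-C/L$.

Let $S$ be the union of the sets selected for the two nuisance functions, so that $|S|\le1+2kL^3$. Using two further batches, define
$$\psi_n:=2\big\langle P^{(1)}[\phi_SAY],\ P^{(2)}[\phi_S]\big\rangle.$$
Since $\Psi(P)=2\langle P[\phi AY],P\phi\rangle$, the Cauchy–Schwarz inequality bounds the conditional bias by $d_k^2+L^C\sqrt k/n$. The two batch means are independent and have covariance at most $KI/m$. The conditional variance is therefore at most $C(1/m+|S|/m^2)$. Chebyshev's inequality completes the proof. ∎
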